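# A 2.261-Approximation for Prize-Collecting Network Design with General Connectivity Requirements, Convex Penalties, and Multiple Edge Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit two prize-collecting network design problems of Nagarajan, Sharma, and Williamson [14]. The more general one is the prize-collecting forest problem with connectivity requirements up to $K$. In it, edges may be bought many times, and the penalty is a sum of submodular functions whose marginal values decrease with the connectivity level. They gave a $(2.54\log K)$-approximation algorithm. Under the same assumptions, we give a deterministic 2.261-approximation algorithm for every $K$. If edge $e$ may be bought at most $a_e$ times, we obtain the same factor using at most $a_e+1$ copies, and a factor of 2.542 using at most $a_e$ copies. For the special case of prize-collecting survivable network design with linear or convex penalties, this improves the factor 2.54 of [14] and of Hajiaghayi, Khandekar, Kortsarz, and Nutov [8], provided that edge copies are unlimited or that one extra copy of each edge is allowed. The algorithm combines a rounding step whose loss shrinks as the connectivity grows with the recursion of Ahmadi et al. [1, 2].

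## 1 Introduction

Prize-collecting problems have been a standard part of the study of approximation algorithms for network design for more than thirty years. In these problems, the designer may leave some connectivity requirements unmet, and is charged a penalty for doing so. The objective is the cost of the network plus the penalty.

For the prize-collecting Steiner tree problem, Bienstock, Goemans, Simchi-Levi, and Williamson [3] obtained a factor of 3 by rounding a linear program at a fixed threshold. Goemans and Williamson [5] obtained a factor of 2 by the primal-dual method. Goemans observed that a random threshold improves the rounding bound to $1/(1-e^{-1/2})\approx 2.54$; see [16, Section 5.7]. Hajiaghayi and Jain [7] proved the factor 2.54 for the prize-collecting Steiner forest problem. Sharma, Swamy, and Williamson [15] proved it for the prize-collecting forest problem (PCF), where the penalty is a submodular function of the family of uncovered cuts. Könemann et al. [11] showed that the natural relaxation for prize-collecting Steiner forest has integrality gap at least $9/4$. Ahmadi, Gholami, Hajiaghayi, Jabbarzade, and Mahdavi nevertheless reached a factor of 2, first for Steiner forest [1] and then for PCF [2]. They run a primal-dual algorithm, give up the requirements for which it pays, and recurse.

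The problems above have 0-1 requirements. For general requirements without penalties, which is the survivable network design problem, Jain [10] gave a 2-approximation algorithm. Nagarajan, Sharma, and Williamson [14] introduced two prize-collecting problems with general requirements. In the prize-collecting survivable network design problem (PCSNDP), each pair of terminals pays a fixed amount for every missing edge-disjoint path, and edge $e$ may be bought at most $a_e$ times. They gave a 2.54-approximation algorithm for it. Their second problem, PCF-$\mathbb Z$, extends PCF to requirements up to $K$, with a decomposable penalty under which each further unit of lost connectivity costs at least as much as the one before. For this problem they allowed unlimited copies of each edge and obtained a factor of $2.54\log K$.

Hajiaghayi and Nasri [9] later studied iterative rounding for prize-collecting Steiner networks. Hajiaghayi, Khandekar, Kortsarz, and Nutov [8] extended the factor 2.54 to arbitrary monotone penalties on each pair, and to submodular functions of the set of unsatisfied pairs. We know of no factor below 2.54 for general requirements, even with linear penalties and unlimited copies. The penalties of PCF-$\mathbb Z$ are defined on families of cuts rather than on pairs, and for them the logarithmic factor appears to have remained the best known. Ahmadi et al. [2] ask whether it can be lowered to $2\log K$.

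In this paper, we give a deterministic 2.261-approximation algorithm for PCF-$\mathbb Z$, with unlimited copies and the penalty assumptions of [14] (Theorem 2). More generally, given bounds $a_e$, the algorithm buys at most $a_e+1$ copies of each edge $e$ and pays at most 2.261 times the optimum that respects the bounds. The result covers PCSNDP with linear or convex penalties. It is of interest for $K\ge2$, since [2] gives a factor of 2 for $K=1$.

We prove two further results. If the bounds $a_e$ must be met exactly, we obtain a factor of 2.542 for PCF-$\mathbb Z$ (Theorem 4), which answers a question in [14]. For PCSNDP with linear penalties and all requirements at least $m$, we obtain a factor of $2+O(1/m)$, again with one extra copy of each edge (Theorem 1). We do not improve the factor 2.54 for PCSNDP when the bounds must be met exactly.

The algorithm rests on two ideas. The first is that scaling a fractional solution by $1/\tau$ lifts a cut of value $k\tau$ to value $k$. One extra copy of each edge lets us exploit this, and then only cuts of value less than 1 cause the factor 2.54. The second is to give up those cuts and recurse. The recursion, and the distinction between cuts that an optimal network crosses once and cuts that it crosses several times, are due to Ahmadi et al. [1, 2]. Their analysis follows a primal-dual algorithm for forests. We replace it with a convexity argument about an optimal fractional solution (Theorem 3), which applies to all connectivity levels and can be combined with Jain's algorithm.

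The paper proceeds as follows. Section 2 develops the rounding step in the setting of PCSNDP. Section 3 defines PCF-$\mathbb Z$ and presents the recursive algorithm, and Section 4 analyzes it. Section 5 lists some open problems.

## 2 The prize-collecting survivable network design problem

### 2.1 The problem and its relaxation

Throughout, $G=(V,E)$ is an undirected graph on $n$ vertices, with rational costs $c_e\ge0$ and integer bounds $a_e\ge 0$. A *network* is a vector $H\in\mathbb Z_{\ge0}^E$, which we also view as a multigraph. We write $H\le a+1$ if $H_e\le a_e+1$ for all $e$. A *cut* is a nonempty proper subset $S$ of $V$. It *separates* two vertices if it contains exactly one of them, and $\delta(S)$ is the set of edges whose ends it separates. For $x\in\mathbb R_{\ge0}^E$, let $c(x)=\sum_e c_ex_e$ and
$$\lambda_x(u,v)=\min\{x(\delta(S)) : S\text{ separates }u\text{ and }v\}.$$
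For a network, this is the maximum number of edge-disjoint $u$-$v$ paths.

An instance of PCSNDP has pairs $s_i$-$t_i$ with integer requirements $r_i\ge1$ and penalties $p_i\ge0$. Define
$$\operatorname{cost}(x)=c(x)+\sum_i p_i\max\{0,\ r_i-\lambda_x(s_i,t_i)\}.$$
Let $\mathsf{OPT}$ be the minimum cost of a network $H\le a$, and let $\mathsf{LP}$ be the minimum cost of a real vector $0\le x\le a$. The latter is the value of the linear program of [14],
$$\min\Big\{c(x)+\sum_i p_iz_i \ :\ x(\delta(S))+z_i\ge r_i\ \text{ if $S$ separates $s_i,t_i$};\ \ 0\le x\le a;\ \ z\ge0\Big\},$$
which can be solved by the ellipsoid method with minimum cut computations.

### 2.2 Idea of the rounding

We use the following form of Jain's result.

**Jain's theorem [10].** *Let $R(u,v)$ be nonnegative integer requirements and $b_e$ nonnegative integer bounds. Suppose some real vector $y$ satisfies $0\le y\le b$ and $\lambda_y\ge R$. A deterministic polynomial-time algorithm finds a network $H\le b$ such that $\lambda_H\ge R$ and $c(H)\le2c(y)$ for every such $y$.*

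Given $0\le x\le a$ and $\tau\in(0,1]$, we ask for the connectivity of $x/\tau$, but never for more than one unit above that of $x$:
$$R_\tau(u,v)=\big\lfloor\min\{\lambda_x(u,v)/\tau,\ \lambda_x(u,v)+1\}\big\rfloor .$$
Let $H_\tau$ be the output of Jain's algorithm for requirements $R_\tau$ and bounds $a+1$. The procedure $\mathrm{Round}(x)$ returns the network $H_\tau$ of least total cost, including penalties.

This takes polynomial time. Indeed, writing $\lambda=\lambda_x(u,v)$, the requirement $R_\tau(u,v)$ is $\lfloor\lambda\rfloor+1$ if $\tau\le\lambda/(\lfloor\lambda\rfloor+1)$, and $\lfloor\lambda\rfloor$ otherwise. So it suffices to try $\tau=1$ and at most $\binom n2$ breakpoints. The cost of $\mathrm{Round}(x)$ is at most $\mathbb E[\operatorname{cost}(H_\tau)]$ for every distribution of $\tau$ on $(0,1]$.

### 2.3 Bounding the edge costs

**Lemma 1.** *The network $H_\tau\le a+1$ exists, and $c(H_\tau)\le 2c(x)/\tau$. For every integer $k\ge1$, if $\lambda_x(u,v)\ge\max\{k\tau,k-1\}$, then $\lambda_{H_\tau}(u,v)\ge k$.*

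*Proof.* Let $y_e=\min\{x_e/\tau,\ a_e+1\}$, so that $y\ge x$. Consider a cut $S$. If $y_e=x_e/\tau$ on all of $\delta(S)$, then $y(\delta(S))=x(\delta(S))/\tau$. Otherwise some $e\in\delta(S)$ has $y_e=a_e+1\ge x_e+1$, and then $y(\delta(S))\ge x(\delta(S))+1$. Hence $\lambda_y\ge R_\tau$, and Jain's theorem gives $c(H_\tau)\le2c(y)\le2c(x)/\tau$. The hypothesis of the last statement implies $R_\tau(u,v)\ge k$. ∎

### 2.4 The penalty and the total cost

Let $\alpha_m=1/\big(m(1-e^{-1/(2m)})\big)$. Then $\alpha_1<2.542$, $\alpha_2<2.261$, $\alpha_3<2.172$, and $2<\alpha_m\le2+O(1/m)$.

**Theorem 1.** *For an instance of PCSNDP with linear penalties and $r_i\ge m\ge 1$ for all $i$, a network $H\le a+1$ of cost at most $\alpha_m\mathsf{LP}$ can be found in polynomial time.*

*Proof.* Apply Round to an optimal fractional solution $x$. Let $\tau$ be uniform on $[e^{-1/(2m)},1]$. Its density is $m\alpha_m$, so $\mathbb E[2/\tau]=\alpha_m$. By Lemma 1, the expected edge cost is at most $\alpha_mc(x)$.

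Let $z_i=\max\{0,r_i-\lambda_x(s_i,t_i)\}$. Since $R_\tau\ge\lfloor\lambda_x\rfloor$, pair $i$ misses at most $\lceil z_i\rceil$ paths. If $z_i=0$ or $z_i\ge1$, this is at most $2z_i\le\alpha_mz_i$. If $0<z_i<1$, the pair misses at most one path, and by Lemma 1 it does so only when $\tau>1-z_i/r_i$. This has probability at most $m\alpha_mz_i/r_i\le\alpha_mz_i$. So the expected penalty is at most $\alpha_m\sum_ip_iz_i$. ∎

Thus the difficulty lies in the first unit of connectivity. We deal with it directly in the more general model.

## 3 The prize-collecting forest problem with general requirements (PCF-$\mathbb Z$)

### 3.1 Definition and formulation

For $x\in\mathbb R^E_{\ge0}$ and $t\ge0$, let
$$\mathcal S_t(x)=\{S : S\text{ is a cut and }x(\delta(S))<t\}.$$
A family of cuts *separates* a pair if one of its members does. So $\mathcal S_t(x)$ separates exactly the pairs with $\lambda_x(u,v)<t$.

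We use the normal form of [14, Section 3], in which every cut has requirement $K$ and smaller requirements are expressed through the penalty. The penalty on the multiset of violated cuts decomposes into functions $\pi_1,\dots,\pi_K$ on families of subsets of $V$. The function $\pi_k$ is charged on the cuts violated at least $K-k+1$ times, that is, on those crossed by fewer than $k$ edges. A network $H$ therefore has
$$\operatorname{cost}(H)=c(H)+\sum_{k=1}^K\pi_k(\mathcal S_k(H)).$$
As before, $\mathsf{OPT}$ is the minimum cost of a network $H\le a$. Copies of an edge beyond the $K$-th do not affect the penalty, so the unlimited-copies problem of [14] is the case $a_e=K$. We set $\pi_k\equiv0$ for $k>K$.

We extend the cost to real vectors by
$$\operatorname{cost}(x)=c(x)+P(x),\qquad P(x)=\sum_{k=1}^K\int_{k-1}^k\pi_k(\mathcal S_t(x))\,dt .$$
This agrees with the definition for networks, because $\mathcal S_t(H)=\mathcal S_k(H)$ for $k-1<t\le k$. Our relaxation is
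$$\mathsf{LP}=\min\{\operatorname{cost}(x):0\le x\le a\},\tag{1}$$
and $\mathsf{LP}\le\mathsf{OPT}$.

### 3.2 Properties of the penalty function

We make the following assumptions, all of which are made in [14]. The first two originate in [15].

1. **Submodularity.** Each $\pi_k$ is monotone and submodular, and $\pi_k(\emptyset)=0$.
2. **Unions and complements.** For all $S,T\subseteq V$, we have $\pi_k(\{S,T,S\cup T\})=\pi_k(\{S,T\})$ and $\pi_k(\{S,V\setminus S\})=\pi_k(\{S\})$.
3. **Cross-submodularity.** For $i<j$, we have $\pi_i(\mathcal A)+\pi_j(\mathcal B)\ge\pi_i(\mathcal A\cap\mathcal B)+\pi_j(\mathcal A\cup\mathcal B)$.

The functions are given by value oracles. After scaling, we take their values to be integers of size at most $U$. Polynomial time means polynomial in $K$, $\log U$, and the encoding size of $(G,c,a)$.

By properties 1 and 2, adding to a family the union of two members or the complement of a member does not change $\pi_k$. So a family has the same value as its closure under these operations (see also [2, Lemma 3]). Call a maximal set of vertices, no two of which are separated by $\mathcal B$, an *atom* of $\mathcal B$. The closure of a nonempty family consists of all unions of its atoms. By monotonicity, for families of cuts $\mathcal A$ and $\mathcal B$,
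$$\text{if $\mathcal B$ separates every pair that $\mathcal A$ separates, then }\pi_k(\mathcal A)\le\pi_k(\mathcal B).\tag{2}$$

**A concrete problem.** Suppose that pair $s_i$-$t_i$ pays $p_{i,k}$ for each $k$ such that it has fewer than $k$ edge-disjoint paths, where $p_{i,1}\ge\dots\ge p_{i,K}\ge0$. This is PCSNDP with *convex* penalties. The linear case has $p_{i,k}=p_i$ for $k\le r_i$ and $p_{i,k}=0$ otherwise.

Let $g_i(\mathcal A)$ be 1 if $\mathcal A$ separates $s_i$ and $t_i$, and 0 otherwise. Put $\pi_k=\sum_ip_{i,k}g_i$. Properties 1 and 2 hold for each $g_i$, and hence for $\pi_k$. Property 3 holds because $p_{i,k}$ is nonincreasing in $k$ and
$$g_i(\mathcal A)-g_i(\mathcal A\cap\mathcal B)\ge g_i(\mathcal A\cup\mathcal B)-g_i(\mathcal B)\ge0.$$

**Weights on cuts.** We describe $P$ through the greedy vectors of Edmonds [4], as is done for the Lovász extension [13]. Let $\sigma$ be a linear order on all cuts, and let $\mathcal B_S$ be the family of cuts that precede $S$. Define
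$$w_k(S)=\pi_k(\mathcal B_S\cup\{S\})-\pi_k(\mathcal B_S),\qquad w_k(\mathcal A)=\sum_{S\in\mathcal A}w_k(S).$$
These weights depend on $\sigma$, which will be clear from context. Let $z_k(d)=\min\{1,\max\{0,k-d\}\}$, and put
$$P_\sigma(x)=\sum_S\sum_{k\ge1}w_k(S)\,z_k\big(x(\delta(S))\big).$$
We say that $\sigma$ *sorts* $x$ if $x(\delta(S))$ is nondecreasing along $\sigma$.

**Lemma 2.** *For every order $\sigma$, the following hold.*

*(a) $w_1(S)\ge w_2(S)\ge\dots\ge0$ for every cut $S$.*

*(b) $w_k(\mathcal A)\le\pi_k(\mathcal A)$, with equality if $\mathcal A$ is an initial segment of $\sigma$.*

*(c) $P_\sigma$ is convex and nonincreasing on $\mathbb R^E_{\ge0}$. Moreover $P_\sigma(x)\le P(x)$, with equality if $\sigma$ sorts $x$.*

*Proof.* For (a), use monotonicity, and apply property 3 to $\mathcal A=\mathcal B_S\cup\{S\}$ and $\mathcal B=\mathcal B_S$.

For (b), submodularity gives $w_k(S)\le\pi_k((\mathcal B_S\cap\mathcal A)\cup\{S\})-\pi_k(\mathcal B_S\cap\mathcal A)$ for $S\in\mathcal A$. Equality holds if $\mathcal A$ is an initial segment. The right-hand sides sum to $\pi_k(\mathcal A)$.

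For (c), the function $d\mapsto\sum_kw_k(S)z_k(d)$ is continuous and has slope $-w_k(S)$ on $[k-1,k]$. By (a), it is convex and nonincreasing on $[0,\infty)$. Next, $z_k(d)$ is the length of $\{t\in[k-1,k]:d<t\}$, so
$$P_\sigma(x)=\sum_k\int_{k-1}^kw_k(\mathcal S_t(x))\,dt.$$
Now apply (b), noting that every $\mathcal S_t(x)$ is an initial segment if $\sigma$ sorts $x$. ∎

Sharma et al. [15] solve their relaxation for $K=1$ by the ellipsoid method. We can do the same for (1).

**Lemma 3.** *An optimal solution of (1) can be found in polynomial time, and $\operatorname{cost}(x)$ can be evaluated in polynomial time.*

*Proof.* Given $x\ge0$, let $\mathcal M$ consist of one minimum $u$-$v$ cut for each pair $u,v$. Let $\sigma$ sort $x$, with the members of $\mathcal M$ first among cuts of equal value. If $S\notin\mathcal M$, then every pair separated by $S$ is separated by an earlier member of $\mathcal M$. By (2), such cuts have weight zero, and they can be omitted when computing the other weights. Hence $O(n^2K)$ oracle calls on subfamilies of $\mathcal M$ give all nonzero weights, and also $P(x)=P_\sigma(x)$.

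For each $S\in\mathcal M$, replace the convex function $\sum_kw_k(S)z_k(\cdot)$ by a linear piece that is active at $x(\delta(S))$. Summing gives an affine function $\ell_x$ with $\ell_x\le P_\sigma\le P$ and $\ell_x(x)=P(x)$. Its coefficients are integers of absolute value at most $n^2KU$, so only finitely many such functions arise. Thus (1) is the linear program of minimizing $c(y)+\eta$ subject to $0\le y\le a$ and $\eta\ge\ell_x(y)$ for all $x$. Its constraints have polynomial encoding length, and computing $\ell_y$ solves the separation problem at $(y,\eta)$. The ellipsoid method [6] solves it exactly. ∎

The proof also shows that $\mathcal S_t(x)\cap\mathcal M$ separates the same pairs as $\mathcal S_t(x)$. By (2), the algorithm can use this small family in place of $\mathcal S_t(x)$ in every oracle call.

### 3.3 Algorithm

The algorithm appears in Figure 1. The procedure Round is that of Section 2.2, now comparing networks by the cost of Section 3.1.

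> **Solve**$(\pi_1,\dots,\pi_K)$
>
> 1. Find an optimal solution $x$ of (1), and let $H^1=\mathrm{Round}(x)$.
> 2. Let $\mathcal Q=\mathcal S_1(x)$. If $\pi_1(\mathcal Q)=0$, return $H^1$.
> 3. For each $k$, let $\pi'_k(\mathcal A)=\pi_k(\mathcal A\cup\mathcal Q)-\pi_k(\mathcal Q)$. Let $H^2=\mathrm{Solve}(\pi'_1,\dots,\pi'_K)$.
> 4. Return the cheaper of $H^1$ and $H^2$ under the penalties $\pi_1,\dots,\pi_K$.

**Fig. 1.** The algorithm for PCF-$\mathbb Z$. The graph, costs, and bounds are the same in all calls.

The functions $\pi'_k$ inherit properties 1 and 3, by applying these properties to $\mathcal A\cup\mathcal Q$ and $\mathcal B\cup\mathcal Q$. They inherit property 2 because $\pi_k$ is invariant under closure.

In any call, the penalties are the marginal values of the original penalties with respect to the union $\mathcal U$ of the families $\mathcal Q$ from earlier calls. If the call reaches step 3, then by (2) its family $\mathcal Q$ separates a pair that $\mathcal U$ does not. So the number of atoms of $\mathcal U$ increases. There are therefore at most $n$ calls, and the algorithm runs in polynomial time.

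## 4 Analysis of the PCF-$\mathbb Z$ algorithm

### 4.1 The performance guarantee

**Theorem 2.** *For every instance of PCF-$\mathbb Z$ with properties 1–3, the algorithm of Figure 1 finds in deterministic polynomial time a network $H\le a+1$ with*
$$\operatorname{cost}(H)\le2.261\cdot\mathsf{OPT}.$$
*In particular, it is a 2.261-approximation algorithm when edge copies are unlimited.*

Fix
$$\rho=2.261,\qquad L=0.487.$$
We need two facts about these constants:
$$(\rho+1)L\le(\rho-1)^2,\qquad\frac{(\rho-L)(\rho-1+L)}{\rho^2}\ge e^{-1/2}.\tag{3}$$
The first reads $1.588107\le1.590121$. In the second, the left side is $3.100952/5.112121>0.60658$, while $e^{-1/2}<0.60654$.

Consider one call of the algorithm. Let $\mathsf{OPT}'$ be the optimum over networks $H\le a$ for the penalties $\pi'_k$, and let
$$q_1=\pi_1(\mathcal Q),\qquad q_+=\sum_{k\ge2}\pi_k(\mathcal Q).$$
The guarantee follows from two bounds, proved in Sections 4.2 and 4.3. The first shows that rounding can exceed the factor $\rho$ only on account of $q_1$.

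**Lemma 4.** $\operatorname{cost}(H^1)\le\rho\,\mathsf{LP}+Lq_1-(\rho-1)q_+$.

The second shows that when $q_1$ is large compared with $q_+$, either $\mathsf{LP}$ or $\mathsf{OPT}'$ is correspondingly smaller than $\mathsf{OPT}$.

**Theorem 3.** *Under properties 1–3, if $x$ is optimal for (1) and $\mathcal Q=\mathcal S_1(x)$, then*
$$\mathsf{LP}+\mathsf{OPT}'+\pi_1(\mathcal Q)-\pi_2(\mathcal Q)\le2\,\mathsf{OPT}.$$

*Proof of Theorem 2.* Every candidate network is at most $a+1$ by Lemma 1. We bound the cost by induction on the number of recursive calls. If the algorithm stops in step 2, then $q_1=0$, and Lemma 4 gives $\operatorname{cost}(H^1)\le\rho\,\mathsf{LP}\le\rho\,\mathsf{OPT}$.

Otherwise, monotonicity gives $\pi_k(\mathcal A)\le\pi'_k(\mathcal A)+\pi_k(\mathcal Q)$ for every $\mathcal A$. So by induction,
$$\operatorname{cost}(H^2)\le\rho\,\mathsf{OPT}'+q_1+q_+.$$
Combining this with Lemma 4,
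$$
\begin{aligned}
&(\rho+1)\operatorname{cost}(H^1)+(\rho-1)\operatorname{cost}(H^2)\\
&\quad\le\rho(\rho+1)\mathsf{LP}+\rho(\rho-1)\mathsf{OPT}'+\big((\rho+1)L+\rho-1\big)q_1-\rho(\rho-1)q_+\\
&\quad\le2\rho\,\mathsf{LP}+\rho(\rho-1)\big(\mathsf{LP}+\mathsf{OPT}'+q_1-q_+\big)&&\text{(by (3))}\\
&\quad\le2\rho\,\mathsf{OPT}+2\rho(\rho-1)\mathsf{OPT}&&\text{(Theorem 3, }q_+\ge\pi_2(\mathcal Q))\\
&\quad=2\rho^2\,\mathsf{OPT}.
\end{aligned}
$$
The two multipliers on the left sum to $2\rho$, so one of $H^1$ and $H^2$ costs at most $\rho\,\mathsf{OPT}$. ∎

**Corollary 1.** *For PCSNDP with linear or convex penalties, a network $H\le a+1$ of cost at most $2.261\cdot\mathsf{OPT}$ can be found in polynomial time. For linear penalties, the requirements may be given in binary.*

*Proof.* Apply Theorem 2 to the concrete problem of Section 3.2. For linear penalties, (1) is the linear program of Section 2.1, and step 3 simply deletes the pairs with $\lambda_x(s_i,t_i)<1$. So no step has to enumerate the connectivity levels. ∎

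### 4.2 Proof of Lemma 4

With probability $L$, draw $\tau$ uniformly from $[1-L/\rho,\,1]$. With probability $1-L$, draw it uniformly from $[1-(1-L)/\rho,\,1]$. Each case contributes density $\rho$ on its interval. Hence for every $s\ge0$,
$$\Pr[\tau>1-s]\le\min\{2\rho s,\ L+\rho s\}.\tag{4}$$

**The edge costs.** By (3),
$$\mathbb E[2/\tau]=2\rho\ln\frac{\rho^2}{(\rho-L)(\rho-1+L)}\le\rho.$$
Lemma 1 then gives $\mathbb E[c(H_\tau)]\le\rho\,c(x)$.

**The penalty.** Let $\sigma$ sort $x$, and let $t_k=\max\{k\tau,k-1\}$. By Lemma 1, every pair separated by $\mathcal S_k(H_\tau)$ is separated by $\mathcal S_{t_k}(x)$. By (2) and Lemma 2(b),
$$\pi_k(\mathcal S_k(H_\tau))\le\pi_k(\mathcal S_{t_k}(x))=w_k(\mathcal S_{t_k}(x)).$$
So the expected penalty is at most $\sum_S\sum_kw_k(S)\Pr[x(\delta(S))<t_k]$. Fix $S$ and $k$, and write $d=x(\delta(S))$. There are four cases.

- If $d\ge k$, then $\Pr[d<t_k]=0=\rho z_k(d)$.
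- If $k=1$ and $d<1$, then $S\in\mathcal Q$. By (4), $\Pr[d<t_1]=\Pr[\tau>d]\le\rho z_1(d)+L$.
- If $k\ge2$ and $k-1\le d<k$, then (4) gives $\Pr[d<t_k]=\Pr[\tau>d/k]\le2\rho(k-d)/k\le\rho z_k(d)$.
- If $k\ge2$ and $d<k-1$, then $\Pr[d<t_k]=1=\rho z_k(d)-(\rho-1)$.

For $k\ge2$, every $S\in\mathcal Q$ falls in the last case. The expected penalty is therefore at most
$$\rho P_\sigma(x)+L\,w_1(\mathcal Q)-(\rho-1)\sum_{k\ge2}w_k(\mathcal Q).$$
Since $\sigma$ sorts $x$ and $\mathcal Q$ is an initial segment, Lemma 2 shows that this equals $\rho P(x)+Lq_1-(\rho-1)q_+$. Adding the edge costs proves the lemma. ∎

### 4.3 Proof of Theorem 3

Let $F\le a$ be an optimal network. Let $B$ be the set of edges $e$ for which some $S\in\mathcal Q$ satisfies $e\in\delta(S)$ and $F(\delta(S))=F_e=1$, and let $c(B)$ be their total cost. Obtain $F^-$ from $F$ by deleting the edges of $B$, and obtain $F^+$ from $F$ by doubling them. Let $\mathcal Z=\mathcal Q\cap\mathcal S_1(F)$ be the family of cuts in $\mathcal Q$ that $F$ does not cross.

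The plan is to bound $\mathsf{OPT}'$ using $F^-$, as in [1, 2], and to bound $\mathsf{LP}$ by moving from $x$ toward $F^+$. The theorem is the sum of the next two lemmas.

**Lemma 5.** $\mathsf{OPT}'\le\mathsf{OPT}-c(B)-\pi_1(\mathcal Z)$.

*Proof.* Suppose that $\mathcal Q$ does not separate $u$ and $v$. A simple $u$-$v$ path in $F$ crosses each $S\in\mathcal Q$ an even number of times. If $F(\delta(S))=1$, it therefore does not cross $S$ at all. So the path avoids $B$, and $\lambda_{F^-}(u,v)=\lambda_F(u,v)$.

It follows that $\mathcal S_k(F^-)\cup\mathcal Q$ and $\mathcal S_k(F)\cup\mathcal Q$ separate the same pairs. By (2) and submodularity,
$$\pi'_k(\mathcal S_k(F^-))=\pi_k(\mathcal S_k(F)\cup\mathcal Q)-\pi_k(\mathcal Q)\le\pi_k(\mathcal S_k(F))-\pi_k(\mathcal S_k(F)\cap\mathcal Q).$$
Sum over $k$, keeping the subtracted term only for $k=1$. Since $F^-\le a$ and $c(F^-)=c(F)-c(B)$, the lemma follows. ∎

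**Lemma 6.** $\mathsf{LP}+\pi_1(\mathcal Q)-\pi_2(\mathcal Q)\le\mathsf{OPT}+c(B)+\pi_1(\mathcal Z)$.

*Proof.* Let $\sigma$ order the cuts by increasing $x(\delta(S))$, breaking ties by increasing $F^+(\delta(S))$. Put $x^\varepsilon=(1-\varepsilon)x+\varepsilon F^+$. Choose $\varepsilon\in(0,1)$ small enough that

(i) $\sigma$ sorts $x^\varepsilon$;

(ii) $x^\varepsilon(\delta(S))<1$ for all $S\in\mathcal Q$;

(iii) $0\le x^\varepsilon\le a$.

Condition (i) is possible by the tie-breaking rule, and (ii) by the definition of $\mathcal Q$. For (iii), note that $F^+$ can exceed $a$ only on $B$. Each $e\in B$ crosses a cut of $\mathcal Q$, so $x_e<1=F_e\le a_e$.

Now define, for $y\in\mathbb R_{\ge0}^E$,
$$\Phi(y)=c(y)+P_\sigma(y)+\sum_{S\in\mathcal Q}\big(w_1(S)-w_2(S)\big)\,z_2\big(y(\delta(S))\big).\tag{5}$$
The last sum has the effect of raising $w_2(S)$ to $w_1(S)$ for each $S\in\mathcal Q$. The sequence $w_1(S),w_1(S),w_3(S),\dots$ is still nonincreasing, so $\Phi$ is convex, exactly as in Lemma 2(c).

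Let $\Delta=\pi_1(\mathcal Q)-\pi_2(\mathcal Q)$. Since $\mathcal Q$ is an initial segment of $\sigma$, we have $\Delta=w_1(\mathcal Q)-w_2(\mathcal Q)$. At both $x$ and $x^\varepsilon$, every cut of $\mathcal Q$ has value less than 1, so the last sum in (5) equals $\Delta$. The order $\sigma$ sorts both vectors. By Lemma 2(c), condition (iii), and the optimality of $x$,
$$\Phi(x)=\mathsf{LP}+\Delta\le\operatorname{cost}(x^\varepsilon)+\Delta=\Phi(x^\varepsilon)\le(1-\varepsilon)\Phi(x)+\varepsilon\,\Phi(F^+).$$
Hence $\mathsf{LP}+\Delta\le\Phi(F^+)$.

It remains to bound the three terms of $\Phi(F^+)$. We have $c(F^+)=c(F)+c(B)$, and Lemma 2(c) gives $P_\sigma(F^+)\le P_\sigma(F)\le P(F)$. If $S\in\mathcal Q\setminus\mathcal Z$, then either $F$ crosses $S$ at least twice, or its only crossing edge lies in $B$ and has been doubled. In both cases $F^+(\delta(S))\ge2$, so $z_2(F^+(\delta(S)))=0$. The last sum in (5) is thus at most $w_1(\mathcal Z)$, which is at most $\pi_1(\mathcal Z)$ by Lemma 2(b). Altogether,
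$$\Phi(F^+)\le c(F)+P(F)+c(B)+\pi_1(\mathcal Z)=\mathsf{OPT}+c(B)+\pi_1(\mathcal Z).\qquad∎$$

This completes the proof of Theorem 3, and hence of Theorem 2.

### 4.4 Meeting the edge bounds exactly

Relaxation (1) also gives a constant factor without extra copies. We combine it with the rounding that [14] uses for PCSNDP.

**Theorem 4.** *For every instance of PCF-$\mathbb Z$ with properties 1–3, a network $H\le a$ of cost at most $\mathsf{LP}/(1-e^{-1/2})\le2.542\cdot\mathsf{OPT}$ can be found in deterministic polynomial time.*

*Proof.* Let $x$ be optimal for (1). For $\tau\in(0,1]$, let
$$\bar R_\tau(u,v)=\lfloor\lambda_x(u,v)+1-\tau\rfloor,\qquad y_e=\min\{x_e/\tau,\ a_e\}.$$
We claim that $\lambda_y\ge\bar R_\tau$. This is essentially [14, Lemma 1], which uses an idea of Levi, Lodi, and Sviridenko [12]; we include a short argument. Let $S$ be a cut with $x(\delta(S))\ge k-1+\tau$ for an integer $k\ge1$. Let $N$ be the sum of $a_e$ over the edges $e\in\delta(S)$ with $y_e=a_e$. If $N\ge k$, then $y(\delta(S))\ge k$. Otherwise $N\le k-1$, and the remaining edges of $\delta(S)$ have total $x$-value at least $k-1+\tau-N$. So
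$$y(\delta(S))\ge N+\frac{k-1-N}{\tau}+1\ge k.$$

Jain's algorithm now gives a network $\bar H_\tau\le a$ with $\lambda_{\bar H_\tau}\ge\bar R_\tau$ and $c(\bar H_\tau)\le2c(x)/\tau$. By (2),
$$\pi_k(\mathcal S_k(\bar H_\tau))\le\pi_k(\mathcal S_{k-1+\tau}(x)).$$
Take $\tau$ uniform on $[e^{-1/2},1]$, so that its density is $\alpha_1=1/(1-e^{-1/2})$. The expected edge cost is at most $\alpha_1c(x)$, and the expected penalty is at most
$$\alpha_1\sum_k\int_{k-1}^k\pi_k(\mathcal S_t(x))\,dt=\alpha_1P(x).$$
The requirements $\bar R_\tau$ change only at the fractional parts of the values $\lambda_x(u,v)$. So we can try all of them and return the cheapest network. ∎

## 5 Conclusions

The main question left open is whether the factor 2.54 for PCSNDP can be improved when the bounds $a_e$ must be met exactly. Lemma 1 needs the extra copy because a cut of large value may consist mostly of edges that are already at their bounds. Other questions include the following.

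- Is there a 2-approximation algorithm with unlimited copies? Our factor is within $0.001$ of $\alpha_2$, which is what the rounding loses on cuts of value between 1 and 2. Substantial progress would require a better treatment of these cuts.
- Can the factor 2.54 of [8] be improved for all-or-nothing penalties, even with unlimited copies? These penalties violate property 3, on which the convexity in Lemmas 2 and 6 depends.
- Does Theorem 2 extend to submodular multiset penalties that do not decompose by connectivity level?
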